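# FINITE FAMILIES OF ALMOST OPTIMAL CONTROLS AND THE MINIMAX REGRET OF COST WATCHING FOR SMOOTH PARTIALLY OBSERVED MARKOV MODELS WITH BOUNDED SPAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed controlled Markov process on general Borel spaces with bounded costs is considered. Its transition density is positive and depends smoothly on an unknown $d$-dimensional parameter, with scores that have bounded moments. The only ergodic hypothesis is that, for the true parameter, the optimal finite horizon costs vary by at most $H$ with the initial law. For every $\eta>0$ it is shown that $O(N^{d/2+\eta})$ controls suffice to come within $O(H\log N)$ of the optimal $N$-step cost for all such parameters. If the costs are observed, then comparing the costs incurred by such controls gives regret $O(n^\eta(Hn)^{(d+2)/(d+4)})$ in $n$ steps. Up to the factor $n^\eta$ and the trivial bound $n$, this is the worst case order for the class in both $H$ and $n$. The exponent of $n$ cannot be lowered even if the hidden states are independent and identically distributed. No observability, identifiability, recurrence, or filter stability is assumed. The main tool is a Harnack inequality in the parameter that holds for all controls simultaneously.

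**Key words.** adaptive control, ergodic control, partial observations, almost optimal controls, minimax regret

**AMS subject classifications.** 93E35, 93C40, 90C40, 60J05

## 1. Introduction

One way to control an unknown Markov model is to reduce it to a choice among finitely many controls. Duncan, Pasik-Duncan, and Stettner [8], following [20], construct a finite family that contains an almost optimal control for every parameter value. They select from it by discretized maximum likelihood. For partial observations they need a recurrent set on which the state is seen exactly, an injective observation kernel, and a fixed compact class of feedback controls. They also propose *cost watching*, in which the selection uses only the incurred costs, and they leave the comparison of these algorithms open. The size of the family and the rate of convergence are not estimated there.

In this paper both quantities are determined, in the worst case and up to an arbitrarily small power, for smooth $d$-parameter models with span at most $H$. The observation structure is arbitrary and all controls are admitted. Throughout,

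$$\gamma=\frac{d+2}{d+4}.$$

Under the smoothness assumption (A1) below, about $N^{d/2}$ controls suffice for horizon $N$ (Theorem 1). If in addition the costs are observed, cost watching has regret about $(Hn)^\gamma$ (Theorem 2). In the worst case no adaptive control has regret of smaller order than $\min\{n,(Hn)^\gamma\}$ (Theorem 3). Thus, for this class, likelihood methods cannot improve on the exponent attained by cost watching.

Regret for partially observed models has been studied under stronger structural hypotheses. For finite models with positive transitions and rank conditions, the rate $n^{2/3}$ is obtained in [22] and the rate $n^{1/2}$ in [17, 18], up to logarithms. Episodic models with a rank condition are treated in [14]. A bound on the span, which is customary for complete observations [4], is used in [11] for finite models. The Bayesian rate $n^{2/3}$ there also assumes convergence rates for the estimates and for the filters. General state spaces are allowed in [21] for a discounted criterion, under a Doeblin condition and two-sided bounds on the observation density. None of these rank, mixing, or convergence hypotheses is needed here. On their own classes the cited results can be faster than Theorem 2, and some of them allow unobserved costs. Sizes of almost optimal families for linear-quadratic problems are studied in [16].

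Several known ideas enter the proofs. The exponent $d/2$ is that of Dudley's approximation of convex bodies [7], and Lemma 4 is a functional analogue of the packing bounds for Macbeath regions in [1]. It is proved with the logarithmic Laplace transform, as used in [6, 12]. Semialgebraic sets are parametrized by the Yomdin–Gromov lemma [5, 10]. The index rule, its combination with a discretization, and the testing argument follow [2], [13], and [3], respectively. The principal new step is the induction on the horizon in section 4.

The model is as follows.

**The controlled process.** The state space $E$, the observation space $\mathsf Y$, and the control space $U$ are standard Borel spaces, and $\mathcal A=[0,1]^d$ with $d\ge1$. Given the past, with $X_t=x$ and control value $v_t=v$, the pair $(X_{t+1},Y_{t+1})$ has the law

$$p(x,v,z,\alpha)\,\varphi(x,v;dz),\qquad z\in E\times\mathsf Y .$$

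Here $\varphi$ is a stochastic kernel, $p>0$ is Borel measurable, and only $\alpha\in\mathcal A$ is unknown. The kernel $\varphi$ may be degenerate, so positivity of $p$ implies no mixing. The cost of the step is $c_{t+1}=c(X_t,v_t,X_{t+1},Y_{t+1})$, where $c$ is a Borel function with values in $[0,1]$. A control $u$ is a sequence of Borel maps $v_t=u_t(\omega,Y_1,\dots,Y_t)$, where the seed $\omega$ is an independent uniform random variable.

**(A1)** The density $p$ is infinitely differentiable in $\alpha$, and for every multi-index $\nu$ and every $q\ge1$,

$$M(\nu,q)=\sup_{x,v,\alpha}\int\Big|\frac{\partial_\alpha^\nu p}{p}\Big|^q p\,d\varphi<\infty .$$

**(A2)** The cost is observed; that is, $c_{t+1}$ is a function of $(v_t,Y_{t+1})$.

Assumption (A1) is in force throughout. It holds, for example, for nondegenerate Gaussian noise of fixed covariance whose mean has bounded derivatives of all orders in $\alpha$. Assumption (A2) is not used before section 5.

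**The span.** For an initial state $x$ and an initial law $\mu$ let

$$f_n(x,u;\alpha)=\mathbb E_x^{\alpha,u}\sum_{t=1}^n c_t,\qquad V_n(\alpha,\mu)=\inf_u\int f_n(x,u;\alpha)\,\mu(dx),$$

and define

$$H(\alpha)=\sup_{n,\mu,\mu'}\big(V_n(\alpha,\mu)-V_n(\alpha,\mu')\big),\qquad \mathcal A_H=\{\alpha\in\mathcal A:H(\alpha)\le H\}\quad(H\ge1).$$

The span $H(\alpha)$ is finite whenever the average cost optimality equation for the filter has a bounded solution with a measurable minimizer. No regularity of the set $\mathcal A_H$ is required. For $\alpha\in\mathcal A_H$ the optimal ergodic cost $\lambda(\alpha)=\lim_n V_n(\alpha,\mu)/n$ exists by Lemma 1. The regret of $u$ is

$$R_n(\alpha,u)=\mathbb E_\mu^{\alpha,u}\sum_{t=1}^n c_t-n\lambda(\alpha).$$

The letter $C$ denotes constants that depend only on $d$, the numbers $M(\nu,q)$, and the auxiliary quantities $\eta,k,q$ in a statement. They do not depend on $H$, on the horizon, or on the spaces.

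## 2. The excess cost for different parameters

Let $\mathcal F_t$ be generated by $\omega,X_0,\dots,X_t,Y_1,\dots,Y_t$. Let $u^t$ be the continuation of $u$ after time $t$, with $\omega,Y_1,\dots,Y_t$ held fixed. Given $\mathcal F_t$, the future is the process started from $X_t$ with the control $u^t$. For $\alpha\in\mathcal A_H$ define the normalized excess cost

$$e_n(x,u;\alpha)=2+\frac{f_n(x,u;\alpha)-n\lambda(\alpha)}{H}.$$

**LEMMA 1.** *Let $\alpha\in\mathcal A_H$. The limit $\lambda(\alpha)$ exists and does not depend on $\mu$, and*

$$|V_n(\alpha,\mu)-n\lambda(\alpha)|\le H,\qquad 1\le e_n\le n+2,\qquad \inf_{x,u}e_n(x,u;\alpha)\le2. \tag{1}$$

*If $b$ is a positive integer and $n=\lfloor n'/b\rfloor\ge1$, then*

$$e_{n'}(x,u;\alpha)\le\sum_{j=0}^{b-1}\mathbb E_x^{\alpha,u}\,e_n(X_{jn},u^{jn};\alpha)\le e_{n'}(x,u;\alpha)+3b. \tag{2}$$

*Furthermore,*

$$\mathbb E_x^{\alpha,u}\Big(\sum_{t=1}^n c_t-n\lambda(\alpha)\Big)^2\le5nH\,e_n(x,u;\alpha). \tag{3}$$

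*Proof.* Let $V_n^-=\inf_\mu V_n(\alpha,\mu)=\inf_{x,u}f_n(x,u;\alpha)$ and $V_n^+=\sup_\mu V_n(\alpha,\mu)$. Conditioning on $\mathcal F_n$ shows that $V^-$ is superadditive. The sequence $V^+$ is subadditive, because at time $n$ a controller may discard its observations and use an almost optimal control for the law of $X_n$. Since $V_n^+-V_n^-\le H$, Fekete's lemma gives a common limit $\lambda$ of $V_n^\pm/n$, with $V_n^-\le n\lambda\le V_n^+$. This proves (1).

The sum in (2) equals $e_{bn}+2(b-1)$, and $|e_{n'}-e_{bn}|\le b-1$. This proves (2).

For (3) let $W_t=\mathbb E[\sum_{s=t+1}^n(c_s-\lambda)\mid\mathcal F_t]$. By (1), $W_t\ge-H$. By (1) applied to the first $t$ steps, $\mathbb EW_t\le H(e_n-2)+H$. Hence $\mathbb E|W_t|\le\mathbb EW_t+2H\le2He_n$. Since $|c_t-\lambda|\le1$, expanding the square bounds the left side of (3) by $n+2\sum_t\mathbb E|W_t|\le5nHe_n$. $\square$

The next lemma describes the dependence on the parameter at distances smaller than $n^{-1/2}$.

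**LEMMA 2.** *Fix a control and an initial law, and let $\zeta$ be $\mathcal F_n$-measurable.*

i) *If $0\le\zeta\le1$, $k\ge1$, and $\beta\in\mathcal A$, then there is a polynomial $P$ of degree less than $k$ such that $|\mathbb E^\alpha\zeta-P(\alpha)|\le C(\sqrt n\,|\alpha-\beta|)^k$ for all $\alpha\in\mathcal A$.*

ii) *If $1\le\zeta\le B$, $q\ge2$, and $\alpha,\beta\in\mathcal A$, then $\mathbb E^\alpha\zeta\le\exp(CB^{1/q}\sqrt n\,|\alpha-\beta|)\,\mathbb E^\beta\zeta$.*

*Proof.* Let $\Lambda_t(\alpha)$ be the product of the densities $p$ over the first $t$ steps. It is the density of the law on $\mathcal F_t$ with respect to the law generated by $\varphi$. Let $\partial$ denote differentiation in a unit direction, let $s_{t,j}$ be the value of $\partial^jp/p$ at step $t$, and put $D_{t,k}=\partial^k\Lambda_t/\Lambda_t$.

All derivatives of $p$ are bounded in $L^1(\varphi)$. Taylor's formula and Fubini's theorem therefore allow differentiation of $\int p\,d\varphi=1$, so $s_{t,j}$ has conditional mean zero for $j\ge1$. By the Leibniz rule,

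$$D_{t+1,k}=D_{t,k}+\sum_{j=1}^k\binom kj D_{t,k-j}\,s_{t+1,j}.$$

Thus $D_{\cdot,k}$ is a martingale. By (A1) and induction on $k$, its first $n$ increments have $L^2$ norm at most $Cn^{(k-1)/2}$, and so $\|D_{t,k}\|_2\le Cn^{k/2}$ for $t\le n$. Consequently the $k$th derivative of $\mathbb E^\alpha\zeta$, which is $\mathbb E^\alpha[\zeta D_{n,k}]$, is bounded by $Cn^{k/2}$ in case i). Taylor's formula gives i).

Burkholder's inequality and (A1) give $\|D_{n,1}\|_q\le C\sqrt n$. In case ii), Hölder's inequality yields

$$|\partial\,\mathbb E^\alpha\zeta|\le C\sqrt n\,B^{1/q}(\mathbb E^\alpha\zeta)^{1-1/q}\le C\sqrt n\,B^{1/q}\,\mathbb E^\alpha\zeta .$$

Integration from $\beta$ to $\alpha$ gives ii). $\square$

By i) with $k=1$, the law of $X_n$ is continuous in $\alpha$ in the variation norm.

**LEMMA 3.** *Let $\beta\in\mathcal A_H$, $N\ge1$, and $\delta>0$, and let $\mu$ be a probability measure on $E$. There is a control $u$ such that $\mu\{x:e_N(x,u;\beta)>4\}\le\delta$.*

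*Proof.* The functions $g_u=e_N(\cdot,u;\beta)-3$ form a convex set, because controls can be mixed. If $0\le\rho\le1$, then (1) for the normalization of $\rho\,d\mu$ gives $\inf_u\int\rho g_u\,d\mu\le0$. These functions $\rho$ form a convex, weakly compact subset of $L^2(\mu)$. By the minimax theorem [19],

$$\inf_u\int g_u^+\,d\mu=\inf_u\max_\rho\int\rho g_u\,d\mu=\max_\rho\inf_u\int\rho g_u\,d\mu\le0 .$$

Markov's inequality completes the proof. $\square$

## 3. A covering property for families of polynomials

This section is purely geometric. Two published results are used.

**(L)** There is an absolute constant $C_0\ge1$ such that $\mathbb E|W|^3\le C_0(\mathbb EW^2)^{3/2}$ whenever $W$ is a centered linear functional of a random vector with a log-concave density (see [15]).

**(YG)** Let $Z\subset[-1,1]^s$ be a semialgebraic set of dimension at most $d$, described by polynomials whose degrees sum to at most $\Delta$. Then $Z$ is covered by the images of at most $C'$ maps $(0,1)^d\to Z$ of class $C^2$, whose partial derivatives of order at most two are bounded by $C'$. The constant $C'$ depends only on $s$, $d$, and $\Delta$, and not on the coefficients ([10] and [5, Theorem 1]).

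Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. For an ellipsoid $\mathcal E$, let $2\mathcal E$ be its dilation by 2 about its center.

**LEMMA 4.** *Let $R\ge2$, and let $\Phi$ be convex and $R$-Lipschitz on $B_2$. Then $B_1$ is covered by at most $CR^{d/2}$ ellipsoids $\mathcal E$ of diameter at most $R^{-1/2}$ such that $2\mathcal E\subset B_2$ and $\Phi$ is within $C\log R$ of an affine function on $2\mathcal E$.*

*Proof.* Define

$$\Phi^*(y)=\max_{z\in B_2}\big(\langle y,z\rangle-\Phi(z)\big),\qquad \Psi(z)=\log\int_{B_{R+1}}e^{\langle y,z\rangle-\Phi^*(y)}\,dy .$$

For $|z|<2$ the exponent is at most $\Phi(z)$ and is 4-Lipschitz in $y$. It equals $\Phi(z)$ at a subgradient of $\Phi$ at $z$, which lies in $B_R$. Therefore $|\Psi(z)-\Phi(z)|\le C\log R$.

The first three derivatives of $\Psi$ at $z$ are the mean and the second and third central moments of a log-concave density on $B_{R+1}$. Put $\|h\|_z^2=D^2\Psi(z)[h,h]+R|h|^2$. By (L) and Hölder's inequality,

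$$\Big|\frac d{ds}\|h\|_{z+sw}^2\Big|\le C_0\|h\|_{z+sw}^2\,\|w\|_{z+sw}. \tag{4}$$

Let $a=1/(4C_0)$ and suppose that $0<\|w\|_z\le2a$. Taking $h=w$ in (4) shows that $s\mapsto1/\|w\|_{z+sw}$ is $C_0/2$-Lipschitz, so $\|w\|_{z+sw}\le1/C_0$ for $s\in[0,1]$. A second application of (4) gives

$$\tfrac12\|h\|_z\le\|h\|_{z+w}\le2\|h\|_z\qquad\text{for all }h. \tag{5}$$

Write $\mathcal E(z,r)=\{z':\|z'-z\|_z\le r\}$. For $z\in B_1$, the ellipsoid $\mathcal E(z,a)$ has diameter at most $R^{-1/2}$, and $\mathcal E(z,2a)$ lies in the interior of $B_2$. By (5), $\Psi$ is within 1 of its tangent at $z$ on $\mathcal E(z,2a)$. It remains to cover $B_1$ by few of the ellipsoids $\mathcal E(z,a)$.

Let $\sigma(dz)=\det(D^2\Psi(z)+RI)^{1/2}dz$. By (5), $\sigma(\mathcal E(z,a/5))\ge1/C$. The map $z\mapsto\nabla\Psi(z)+Rz$ is injective and sends $B_2$ into $B_{3R+1}$. The Cauchy–Schwarz inequality and a change of variables give

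$$\sigma(B_2)^2\le\operatorname{vol}(B_2)\operatorname{vol}(B_{3R+1})\le CR^d .$$

Hence a maximal family of disjoint ellipsoids $\mathcal E(z_i,a/5)$ with $z_i\in B_1$ has at most $CR^{d/2}$ members. For any $z\in B_1$, the ellipsoid $\mathcal E(z,a/5)$ meets one of them. By (5) the norms at $z$ and at that $z_i$ differ by a factor of at most 4, so $\|z-z_i\|_{z_i}\le4a/5+a/5=a$. $\square$

**PROPOSITION 1.** *Let $S\subset[0,1]^d$ be an arbitrary nonempty set, $k\ge1$, and $t\ge2$. Let $\mathcal P$ be a nonempty family of polynomials of degree at most $k$ with $|P|\le t$ on $S$, and let $G=\inf_{P\in\mathcal P}P$. Then $S$ is the union of at most $Ct^{d/2}$ sets $S'$ such that $\operatorname{diam}S'\le t^{-1/2}\operatorname{diam}S$ and*

$$1+P(\alpha)-G(\alpha)\le C(\log t)\big(1+P(\beta)-G(\beta)\big)\qquad(\alpha,\beta\in S',\ P\in\mathcal P). \tag{6}$$

*Proof.* The restrictions to $S$ of the polynomials of degree at most $k$ form a space of dimension $D\le\binom{d+k}{d}$, with the supremum norm. Choose an Auerbach basis $\Pi=(P_1,\dots,P_D)$. Thus $|P_i|\le1$ on $S$, and each polynomial $P$ of degree at most $k$ equals $\langle a(P),\Pi\rangle$ on $S$, with $|a_i(P)|\le\sup_S|P|$.

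Apply (YG) to $Z=\{(\alpha,y)\in[-1,1]^{d+D}:y=\Pi(\alpha)\}$. This set contains $(\alpha,\Pi(\alpha))$ for every $\alpha\in S$. It suffices to treat those $\alpha\in S$ for which this point is in the image of one of the maps, say $\psi$.

The map $\psi$ extends to the closed cube with a Lipschitz derivative. For $z\in\mathbb R^d$, let $\theta(z)$ consist of the last $D$ coordinates of $\psi(\sin^2(2dz_1),\dots,\sin^2(2dz_d))$. For each $\alpha$ under consideration choose $z(\alpha)\in[0,1/d]^d\subset B_1$ with $\theta(z(\alpha))=\Pi(\alpha)$.

The function $F_P=\langle a(P),\theta\rangle$ satisfies $F_P(z(\alpha))=P(\alpha)$. Its values, its gradient, and the Lipschitz constant of its gradient are bounded on $\mathbb R^d$ by $C_1\sup_S|P|$, where $C_1\ge1$ depends only on $d$ and $k$. Applying this to the coordinate functions, centered at a point of $S$, gives

$$|\alpha-\beta|\le\sqrt d\,C_1(\operatorname{diam}S)\,|z(\alpha)-z(\beta)|. \tag{7}$$

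Let $R=3dC_1^2t$. For $P\in\mathcal P$ the function $\Phi_P(z)=C_1t|z|^2/2-F_P(z)$ is convex, and both it and its gradient are $R$-Lipschitz on $B_2$. Apply Lemma 4 to $\Phi=\sup_{P\in\mathcal P}\Phi_P$, and for each ellipsoid let $S'=\{\alpha:z(\alpha)\in\mathcal E\}$. The bound on the diameter follows from (7).

The function $g=1+\Phi-\Phi_P$ is at least 1, and $g(z(\alpha))=1+P(\alpha)-G(\alpha)$. On $2\mathcal E$ the function $\Phi_P$ is within 1 of its tangent at the center. So there is an affine function $\ell$ with $|g-\ell|\le\rho:=C\log t$ on $2\mathcal E$. The affine function $\ell+\rho$ is nonnegative on $2\mathcal E$, and hence its values on $\mathcal E$ lie between $1/2$ and $3/2$ times its value at the center. For $z,z'\in\mathcal E$ it follows that

$$g(z)\le\ell(z)+\rho\le3(\ell(z')+\rho)\le3(g(z')+2\rho)\le(3+6\rho)\,g(z').$$

This is (6). $\square$

## 4. The size of a family of almost optimal controls

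A set $S\subset\mathcal A_H$ is called an *$(n,K)$-cell* if it satisfies the Harnack inequality

$$e_n(x,u;\alpha)\le K\,e_n(x,u;\beta)\qquad\text{for all }\alpha,\beta\in S,\ x\in E,\text{ and all controls }u .$$

A uniform grid does not give an economical covering by cells. Near a corner of $\lambda$, a cell can have width only of order $KH/n$. The cells are therefore constructed by successive refinement as the horizon grows.

**THEOREM 1.** *Assume (A1) and let $\eta>0$. For all $H\ge1$ and $N\ge2$, the set $\mathcal A_H$ is the union of at most $CN^{d/2+\eta}$ sets that are $(N,C\log N)$-cells.*

*Consequently, for each initial law $\mu$ there is a family of at most $CN^{d/2+\eta}$ controls that contains, for every $\alpha\in\mathcal A_H$, a control with expected $N$-step cost at most $V_N(\alpha,\mu)+CH\log N$.*

*Proof.* Fix an integer $m>2d/\eta$. Let $b=\lfloor N^{1/m}\rfloor$ and $n_i=\lfloor N/b^{m-i}\rfloor$ for $0\le i\le m$. Then

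$$n_m=N,\qquad n_i=\lfloor n_{i+1}/b\rfloor,\qquad 1\le n_i\le2^mb^i .$$

By (1), every subset of $\mathcal A_H$ is an $(n,n+2)$-cell. It may therefore be assumed that $b$ exceeds any given constant.

It is shown by induction on $i$ that $\mathcal A_H$ is the union of at most $Cb^d(b\log b)^{id/2}$ sets that are $(n_i,C\log b)$-cells of diameter at most $b^{-1-i/2}$. The constant may increase at each of the $m$ steps. For $i=0$ a uniform grid suffices, since $n_0\le2^m$.

Let $S$ be a nonempty $(n,K)$-cell of level $i$, where $n=n_i$ and $1\le K\le C\log b$. Put $n'=n_{i+1}$. Then

$$\sqrt{n'}\operatorname{diam}S\le2^{m/2}b^{-1/2}.$$

For large $b$, Lemma 2 has two consequences.

* By ii) with $B=N+2$ and $q=4m$, the expectations of an $\mathcal F_{n'}$-measurable variable with values in $[1,N+2]$ at two points of $S$ differ by a factor of at most 2.
* By i) with $k=2m+2$, each function $f_{n'}(x,u;\cdot)$ is within $Cn'b^{-m-1}\le1/8$ of a polynomial of degree less than $k$ on $S$.

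Fix a pair $(x,u)$ and write $e=e_{n'}(x,u;\cdot)$. For $\alpha,\beta\in S$, the inequalities (2), the cell property, and the first consequence give

$$
\begin{aligned}
e(\alpha)&\le\sum_{j<b}\mathbb E_x^{\alpha,u}e_n(X_{jn},u^{jn};\alpha)\le K\sum_{j<b}\mathbb E_x^{\alpha,u}e_n(X_{jn},u^{jn};\beta)\\
&\le2K\sum_{j<b}\mathbb E_x^{\beta,u}e_n(X_{jn},u^{jn};\beta)\le2K\big(e(\beta)+3b\big).
\end{aligned}\tag{8}
$$

If $e\ge b$ on $S$, then (8) gives $e(\alpha)\le8Ke(\beta)$, and no refinement is needed for this pair.

Call the remaining pairs *efficient*. By (8) they satisfy $e\le t:=8Kb$ on all of $S$. Let $\underline e$ be the pointwise infimum of $e$ over the efficient pairs. Since $b>2$, (1) shows that $1\le\underline e\le2$ on $S$.

Fix one efficient pair, with excess $e_*$. In the difference $e-e_*$ the function $\lambda$, which need not be smooth, cancels. By the second consequence, for each efficient pair $e-e_*$ is within $1/4$ of a polynomial $P_e$ of degree less than $k$ on $S$. Moreover $|P_e|\le t$ on $S$.

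Let $G=\inf P_e$. On $S$ the function $1+P_e-G$ is within $1/2$ of $1+e-\underline e$, and hence within $3/2$ of $e$. Both $1+P_e-G$ and $e$ are at least 1, so

$$\tfrac25\,e\le1+P_e-G\le\tfrac52\,e\qquad\text{on }S .$$

Proposition 1 now divides $S$ into at most $C(b\log b)^{d/2}$ sets of diameter at most $b^{-1/2}\operatorname{diam}S$. On each of them $e(\alpha)\le C(\log t)\,e(\beta)$ for every efficient pair. These sets are $(n',C\log b)$-cells, and the induction is complete.

For $i=m$ the number of cells is at most $CN^{d/m+d/2}(\log N)^{md/2}\le CN^{d/2+\eta}$.

Finally, choose a point $\beta$ in each cell and, by (1), a control $u$ with $\int e_N(x,u;\beta)\,\mu(dx)\le4$. Then $\int e_N(x,u;\alpha)\,\mu(dx)\le C\log N$ throughout the cell. Together with (1) this gives the second assertion. $\square$

*Remark.* The exponent $d/2$ is sharp. Let $H=1$ and $U=\mathcal A$, let there be no observations, and let each cost be a Bernoulli variable with mean $1/4+|\alpha-v|^2/(2d)$. By Jensen's inequality, a control is within $C\log N$ of optimal only for $\alpha$ in a ball of radius $C(\log N/N)^{1/2}$. So at least a constant multiple of $(N/\log N)^{d/2}$ controls is needed.

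## 5. Self-optimal strategies by cost watching

Now (A2) is assumed. Fix $\eta>0$, $n\ge2$, and $H\ge1$ with $(Hn)^\gamma\le n$. For later use, the initial law is allowed to be a known function of $\alpha$ that is continuous in the variation norm. Put

$$N=\lceil(Hn)^{2/(d+4)}\rceil,$$

so that $2\le N\le n$. By Theorem 1, $\mathcal A_H$ is the union of nonempty $(N,K)$-cells $S_1,\dots,S_r$ with $r\le CN^{d/2+\eta/2}$ and $K=C\log N$. Choose $\alpha_i\in S_i$. Divide time into $\lceil n/N\rceil$ blocks of length $N$, and define

$$\ell=2\log n,\qquad B(s)=(40KNHs\ell)^{1/2}+2N\ell .$$

At the start of block $k$, let $s_i$ be the number of earlier blocks in which the label $i$ was selected, and let $\Sigma_i$ be their total cost. A label that minimizes the index

$$\frac{\Sigma_i-B(s_i)}{s_i} \tag{9}$$

is selected. The index is $-\infty$ if $s_i=0$, and ties go to the smallest label. If $i$ is selected, a control $u_{k,i}$ is used during the block, with a fresh seed and with the observations of that block only.

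The controls $u_{k,i}$ are fixed in advance, recursively in $k$. Those for the earlier blocks determine the law $\mu_k^\alpha$ of the state at the start of block $k$, and this law is continuous in $\alpha$. Choose a finite set $\mathcal N\subset\mathcal A$ such that every $\mu_k^\alpha$ is within $n^{-2}$ in variation of some $\mu_k^\beta$ with $\beta\in\mathcal N$. Apply Lemma 3 to the average of these finitely many laws, with $\delta=n^{-2}/|\mathcal N|$. This gives $u_{k,i}$ such that

$$\mu_k^\alpha\{x:e_N(x,u_{k,i};\alpha_i)>4\}\le2n^{-2}\qquad\text{for all }\alpha\in\mathcal A. \tag{10}$$

**PROPOSITION 2.** *For this control and every $\alpha\in\mathcal A_H$, with probability at least $1-3/n$,*

$$\sum_{t=1}^Tc_t\le T\lambda(\alpha)+Cn^\eta(Hn)^\gamma\qquad\text{for all }T\le n. \tag{11}$$

*Proof.* Let $\alpha\in S_i$ and $a=N\lambda(\alpha)+4KH$. Call block $k$ *regular* if its initial state lies outside the set in (10). With probability at least $1-2/n$, all blocks are regular.

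If label $i$ is selected in a regular block with initial state $x$, then $e_N(x,u_{k,i};\alpha)\le4K$. Condition on the path up to the start of the block and on the earlier seeds. The cost of the block then has mean at most $a$ and, by (3), variance at most $20KNH$.

Fix $s\le n$, and sum the conditionally centered costs of those regular blocks that are among the first $s$ selections of $i$. This is a martingale with increments at most $N$ and total conditional variance at most $w=20KNHs$. By Freedman's inequality [9] it exceeds $y$ with probability at most $\exp(-y^2/(2w+2Ny))$. For $y=B(s)$ this is at most $e^{-\ell}=n^{-2}$. Hence, with probability at least $1-3/n$, the index (9) of label $i$ never exceeds $a$.

On this event every label has index at most $a$ whenever it is selected. Considering the most recent selection of label $j$ shows that $\Sigma_j\le s_ja+B(s_j)+N$ after each block. Sum over $j$ after block $\lceil T/N\rceil\le2n/N$, continuing that block past time $n$ if necessary. The Cauchy–Schwarz inequality gives

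$$\sum_{t=1}^Tc_t-T\lambda(\alpha)\le N+\frac{8KHn}{N}+(80KH\ell rn)^{1/2}+rN(2\ell+1).$$

Since $Hn\le N^{2+d/2}$, every term is at most $Cn^\eta N^{1+d/2}\le Cn^\eta(Hn)^\gamma$. $\square$

**THEOREM 2.** *Assume (A1) and (A2). Fix $\eta>0$ and an initial law.*

i) *For all $H\ge1$ and $n\ge2$ there is a control $u$ such that*

$$R_n(\alpha,u)\le Cn^\eta(Hn)^\gamma\qquad\text{for every }\alpha\in\mathcal A_H .$$

ii) *There is a single control, depending on neither $H$ nor $n$, such that for every $\alpha$ with $H(\alpha)<\infty$,*

$$\sum_{t=1}^nc_t\le n\lambda(\alpha)+O(n^{\gamma+\eta})\qquad\text{a.s.}$$

*Proof.* If $(Hn)^\gamma>n$, then i) is trivial. Otherwise it follows from Proposition 2, since the exceptional event contributes at most 3.

For ii), use consecutive phases of lengths $2^j$, $j\ge1$. In phase $j$ use the above control with $n=2^j$, $H=j$, and $\eta/2$ in place of $\eta$. In the finitely many phases with $(j2^j)^\gamma>2^j$, and whenever $\mathcal A_j$ is empty, use any control. The law of the state at the start of each phase is continuous in $\alpha$ by Lemma 2, so Proposition 2 applies for all large $j$. By the Borel–Cantelli lemma, (11) holds in all but finitely many phases. Summation over the phases gives ii). $\square$

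For $\eta<1-\gamma$ the control in ii) is exactly self-optimizing. Indeed, by (1) and the law of large numbers for martingales, applied to blocks of any fixed length, every control satisfies $\liminf_n n^{-1}\sum_{t\le n}c_t\ge\lambda(\alpha)$ a.s.

## 6. Lower bounds for the regret

Two models are constructed. In both, the hidden state averages about $L$ noisy copies of a function of the parameter. The cost is slightly reduced when the controller guesses this average to within about $L^{-1/2}$. There are then about $L^{d/2}$ different guesses, and a wrong guess says almost nothing about the others. The following standard testing bound (cf. [3]) makes this precise.

**LEMMA 5.** *Let $0<\varepsilon\le1/4$, and let $\mathbb P_1,\dots,\mathbb P_Q$ be laws of $m$ bits. Suppose that under $\mathbb P_i$ bit $s$ equals 1 with conditional probability $1/2-\varepsilon\chi_{s,i}$, where $\chi_{s,i}\in\{0,1\}$ is a function of the earlier bits. If $\sum_i\chi_{s,i}\le w_s$ for constants $w_s$, then for each $s$*

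$$\frac1Q\sum_{i=1}^Q\mathbb E_i\chi_{s,i}\le\frac{w_s}Q+\Big(\frac{2\varepsilon^2}Q\sum_{s'=1}^mw_{s'}\Big)^{1/2}.$$

*Proof.* Let $\mathbb P_0$ be the uniform law. Since $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$, the Kullback–Leibler information of $\mathbb P_0$ with respect to $\mathbb P_i$ is at most $4\varepsilon^2\sum_{s'}\mathbb E_0\chi_{s',i}$. Pinsker's inequality gives

$$\mathbb E_i\chi_{s,i}\le\mathbb E_0\chi_{s,i}+\Big(2\varepsilon^2\sum_{s'}\mathbb E_0\chi_{s',i}\Big)^{1/2}.$$

Average over $i$ and use the concavity of the square root. $\square$

**Model A—A hidden average with a clock.** Let $h$ be a positive integer and let $L$ be a multiple of $h$. Put $\varepsilon=h/(4L)$, $\rho=2(d/L)^{1/2}$, and $U=\mathcal A$. The state consists of a clock modulo $L$, a sum $\Xi\in\mathbb R^d$, its latest increment, a flag $\chi\in\{0,1\}$, and a bit. A step consists of the following operations.

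1. If the clock is a multiple of $h$, the bit is redrawn and equals 1 with probability $1/2-\varepsilon\chi$. The current bit is the cost and is the only observation.
2. An independent Gaussian vector $\xi$ with mean $\alpha$ and covariance $I$ is added to $\Xi$, and the clock advances.
3. If the clock has returned to 0, the flag is set to 1 if $|\Xi/L-v|_\infty\le\rho$ and to 0 otherwise. Then $\Xi$ is reset to 0.

**Model B—Independent hidden states.** Let $k=d+1$, and let $U=\mathbb T=\mathbb R^d/\mathbb Z^d$ with the supremum distance. For $j\ge1$ put

$$L_j=2^j,\qquad\varepsilon_j=\frac1{4j^2L_j},\qquad\rho_j=2\Big(\frac{dk}{L_j}\Big)^{1/2},\qquad\pi_j=\frac1{j(j+1)}.$$

Take a smooth map of $\mathbb R^d$ that is the identity on $[0,1]^d$ and has support in $(-1,2)^d$. Rescale its argument to disjoint cubes of side $1/(2j^2)$ in $\mathcal A$, and multiply its values by $e^{-\sqrt j}$. This gives maps $g_j:\mathcal A\to\mathbb R^d$ whose derivatives of each order are bounded uniformly in $j$. Each $g_j$ maps a cube $\mathcal A^j$ onto $[0,e^{-\sqrt j}]^d$, and the other maps vanish on $\mathcal A^j$.

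The state consists of an index $J\ge1$, vectors $\xi_1,\dots,\xi_k\in\mathbb R^d$, and registers $z_{j,l}\in\mathbb T$ for $j\ge1$ and $1\le l\le k$. A step from a state with $J=j$ is called a *$j$-step*. It consists of the following operations.

1. The register $z_{j,k}$ is read, and there is a *hit* if it is within $\rho_j$ of $v$. The cost is a bit that equals 1 with probability $1/2-\varepsilon_j$ after a hit, and with probability $1/2$ otherwise.
2. With probability $1/L_j$ there is a *shift*, which replaces $(z_{j,1},\dots,z_{j,k})$ by $(0,z_{j,1},\dots,z_{j,k-1})$.
3. The vector $\xi_l/L_j$ is added to $z_{j,l}$ for each $l$.
4. An independent uniform element of $\mathbb T$, called a *mask*, is added to each register of every index.
5. A new $J$ is drawn from $(\pi_j)$. New independent Gaussian vectors $\xi_l$ are drawn with mean $g_J(\alpha)$ and covariance $I$.

The observation consists of the cost, the occurrence of a shift, the masks, and the new $J$.

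In both models $p$ is a Gaussian likelihood ratio. Thus (A1) holds with bounds that depend only on $d$, $\nu$, and $q$, and (A2) holds as well. In Model B, operations 4 and 5 make $X_1,X_2,\dots$ independent and identically distributed under every control.

**THEOREM 3.** i) *For all $H\ge2$ and $n\ge1$ there are $h$, $L$, and an initial state such that Model A has $\mathcal A_H=\mathcal A$ and*

$$\inf_u\sup_{\alpha\in\mathcal A}R_n(\alpha,u)\ge c_d\min\{n,(Hn)^\gamma\},$$

*where $c_d>0$ depends only on $d$.*

ii) *Model B has $\mathcal A_{d+2}=\mathcal A$. It has an initial state such that, for every $\eta>0$ and all sufficiently large $n$,*

$$\inf_u\sup_{\alpha\in\mathcal A}R_n(\alpha,u)\ge n^{\gamma-\eta}.$$

*Proof.* Consider Model A first. Let $s^*$ be the probability that a centered Gaussian vector with covariance $I/L$ has supremum norm at most $\rho$. By Chebyshev's inequality, $s^*\ge3/4$.

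In a period of the clock that begins with a reset, the final control value is independent of the increments of that period. The resulting flag therefore equals 1 with probability at most $s^*$, with equality for $v=\alpha$. From any initial state, at most $h$ steps use the initial bit, and at most $2L$ steps use a flag that does not come from such a period. So for every horizon $T$ and every $\mu$,

$$\big|V_T(\alpha,\mu)-T(\tfrac12-\varepsilon s^*)\big|\le h/2+2L\varepsilon=h .$$

Thus $\lambda(\alpha)=1/2-\varepsilon s^*$ and $H(\alpha)\le2h$.

Take $h=\min\{\lfloor H/2\rfloor,\lfloor n^{2/(d+2)}\rfloor\}$. Let $L$ be the least multiple of $h$ that is at least $\kappa(hn)^{2/(d+4)}$, where $\kappa\ge1$ will depend only on $d$. Since $h\le(hn)^{2/(d+4)}$, it follows that $L\le2\kappa(hn)^{2/(d+4)}$. Start with all components of the state equal to zero, and let $\alpha$ range over the $Q\ge\rho^{-d}$ points of $\rho\mathbb Z^d\cap\mathcal A$.

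Condition on the seed and on the centered increments $\xi-\alpha$, whose law does not depend on $\alpha$. A given control value then sets the flag for at most $3^d$ of the points. At most $2n/h$ bits are drawn. By Lemma 5, the probability that the flag in force at a given step equals 1, averaged over the points, is at most

$$CL^{-d/2}+C\big(hn/L^{2+d/2}\big)^{1/2}.$$

This is at most $1/4$ if $\kappa$ is large. The average regret is then at least $\varepsilon n/2=hn/(8L)\ge(hn)^\gamma/(16\kappa)$. By the choice of $h$, this proves i).

Now consider Model B. To bound the span, fix $\alpha$, two initial laws $\mu,\mu'$, and a control $u$. A controller that starts from $\mu'$ can run $u$ on a virtual system started from $\mu$, as follows.

It simulates operations 1–4 of the first virtual step privately. From then on the virtual system shares the true indices $J$, shifts, and masks. Call the content of a register *old* if it descends from a content present at time 1, and *new* if it descends from a zero inserted later. This status is known from the shifts. The old virtual contents receive privately generated Gaussian increments, and the new virtual contents are taken to be the true ones. When a new content is read, the true cost is reported to $u$. When an old content is read, a simulated cost is reported.

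The increments of different registers are independent, so the virtual system has the law of the system started from $\mu$ under $u$. After the first step, the true and virtual expected costs differ only at reads of old contents, and by at most $\varepsilon_j$ at a $j$-step. The expected number of such $j$-steps is $kL_j$. Hence

$$H(\alpha)\le1+\sum_jk L_j\varepsilon_j\le d+2 .$$

For the lower bound, start with $J=1$ and all other components equal to zero. Fix $\delta\in(0,1)$, and let $j$ be the least integer with $L_j^{2+d/2-\delta}\ge n$. Write $L,\varepsilon,\rho$ for $L_j,\varepsilon_j,\rho_j$. For large $n$, $j\ge2$ and $\rho\le1/2$. Let $\alpha\in\mathcal A^j$ range over the points for which $\theta=g_j(\alpha)$ lies in $\rho\mathbb Z^d$. Their number is $Q=L^{d/2+o(1)}$.

At the $s$th $j$-step, the content that is read equals a known sum of masks plus

$$(A_s\theta+G_s)/L\pmod{\mathbb Z^d}.$$

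Here $A_s$ is the number of increments that the content has received, which is determined by the observed shifts. Given the shifts, $G_s$ is centered Gaussian with covariance $A_sI$. The variable $A_s$ is stochastically dominated by a sum of $k$ independent geometric variables of mean $L$. If the content is new, then $k$ shifts occurred in the preceding $A_s$ $j$-steps. Therefore

$$\mathbb EA_s\le kL,\qquad\mathbb E(A_s/L)^d\le C,\qquad\mathbb P(\text{new},\,A_s\le a)\le(a/L)^{d+1}. \tag{12}$$

By Chebyshev's inequality, a controller that knows $\theta$ hits with probability at least $1-dk/(L\rho^2)=3/4$ at each $j$-step.

Let $u$ be any control. Let $T_j$ be the number of $j$-steps among the first $n$ steps, and let $T_j'$ be the number of hits of $u$ at these steps. A controller that knows $\alpha$ can use the informed guess at the $j$-steps and follow $u$ at the other steps. At the $j$-steps it reports to $u$ the costs from a private copy of the registers $z_{j,\cdot}$, driven by the same shifts and masks. This leaves the expected costs at the other steps unchanged. The indices $J$ are independent of the variables $(A_s,G_s)$, so comparison with this controller and (1) give

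$$R_n(\alpha,u)\ge\varepsilon\big(\tfrac34\mathbb ET_j-\mathbb E^\alpha T_j'\big)-(d+2). \tag{13}$$

It remains to count the values of $\theta$ for which a given control value hits a new content. In each coordinate, the points $A_s\theta/L$ have spacing $A_s\rho/L$ and lie in an interval of length at most $A_s/L$. This interval meets at most $A_s/L+2$ integer translates of a target interval of length $2\rho$. Each translate contains at most $2L/A_s+1$ of the points. So the count is at most

$$w_s=(A_s/L+2)^d(2L/A_s+1)^d\le C\big(1+(A_s/L)^d+(L/A_s)^d\big).$$

For an old content put $w_s=Q$. By (12), $\mathbb E[w_s;\text{new}]\le C$, and hence

$$W:=\frac1Q\,\mathbb E\sum_{s=1}^nw_s\le\frac{Cn}Q+kL=L^{2-\delta+o(1)}.$$

Condition on the seed, the indices, the shifts, the masks, the centered Gaussian vectors, and the uniform variables that generate the costs at steps other than $j$-steps. Their joint law does not depend on $\alpha$. Since $g_i=0$ on $\mathcal A^j$ for $i\ne j$, the control values are then functions of the earlier costs at $j$-steps, and these functions are the same for all $Q$ points. Lemma 5 and Jensen's inequality bound the average of $\mathbb E^\alpha T_j'$ over the points by

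$$W+n(2\varepsilon^2W)^{1/2}\le nL^{-\delta/2+o(1)}.$$

On the other hand, $\mathbb ET_j=(n-1)\pi_j=nL^{-o(1)}$. By (13) the average regret is at least

$$nL^{-1-o(1)}=n^{1-1/(2+d/2-\delta)-o(1)},$$

uniformly in $u$. The exponent tends to $\gamma$ as $\delta\to0$, which proves ii). $\square$

## 7. Some other questions

Theorems 2 and 3 concern the worst case over a class of models. Particular models admit faster rates, as [17, 18] show, and for them estimation of the parameter can be better than cost watching. Model B shows that ergodicity of the hidden process is not by itself the kind of structure that helps. Its hidden states have no memory, but the controller's information about them does.

Several questions are not settled here. The constructions are not claimed to be computationally efficient. The proof does not show whether the factor $n^\eta$ can be replaced by a power of $\log n$. Assumption (A1) excludes transition laws whose null sets depend on the parameter. Finally, Theorem 1 holds for unobserved costs, but in that case the selection of a control from the finite family requires an additional hypothesis, such as the injectivity of the observation kernel that is used in [8].
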